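# Communication Bounds for Distributed Committees of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem with maximum aggregation, each of $n$ experts pays its worst cost over $s$ servers. Small regret is then known to require $\Omega(ns)$ bits in the message-passing model. We ask what happens if the coordinator may split each day's work among a committee of $k$ experts. For memoryless servers and large $n$, we show that average regret $R$ against the best single expert takes

$$\tilde\Theta\left(\frac{n\,s^{1/k}}{R^2}+\frac{n\,s^{1/\lceil kR\rceil}}{R\sqrt{\min\{1,kR\}}}\right)$$

bits, provided $kR$ is bounded away from the positive integers, where the expression jumps. Two experts already give a polynomial saving, and $O(\log(s)/R)$ experts remove the factor $s$. Our protocols succeed with high probability against a strong adaptive adversary, while the lower bounds use oblivious adversaries. The exponent $1/\lceil kR\rceil$ remains optimal when the servers have unlimited memory.

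## 1 Introduction

In prediction with expert advice, a learner follows one of $n$ experts on each of $T$ days and tries to match the best expert in hindsight. Jia et al. (2024) introduced a distributed version. Every expert has a local cost on each of $s$ servers, an aggregation function combines these costs, and a coordinator must learn with little communication.

Maximum aggregation, which protects the worst-off server, separates their two communication models. With a broadcast channel, they obtain regret $R$ with $\tilde O(n/R^2+Ts)$ bits. With private channels, they prove an $\Omega(ns)$ lower bound. To our knowledge, nothing better is known for private channels than downloading all costs on $\tilde O(1/R^2)$ random days, which takes $\tilde O(ns/R^2)$ bits.

Their motivating example suggests a way around this barrier. If experts are models evaluated on each server's data, the coordinator need not send all traffic to one model. It can deploy a few and divide the traffic among them. Each server then pays an average, and the maximum is taken afterwards. Every deployed model has an overhead, so we ask:

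> *How much communication does a committee of $k$ experts save?*

Tables 1 and 2 give the answer, in terms of

$$\Gamma=\frac{s^{1/k}}{R^2}+\frac{s^{1/\lceil kR\rceil}}{R\sqrt{\min\{1,kR\}}}.$$

**Table 1.** Our upper bounds in the message-passing model. Each is $\tilde O(n\Gamma)$, and an additive $\tilde O(s/R^3)$ is omitted.

| Committee size | Algorithm | Communication |
|---|---|---|
| $k=2$ | CEWA-Small | $\tilde O(n\sqrt s/R^2+ns/R^{3/2})$ |
| $k\le 1/R$ | CEWA-Small | $\tilde O(ns^{1/k}/R^2+ns/\sqrt{kR^3})$ |
| $k>1/R$ | CEWA-Large | $\tilde O(n/R^2+ns^{1/\lceil kR\rceil}/R)$ |
| $k\ge(\lceil\log_2 s\rceil+1)/R$ | CEWA-Large | $\tilde O(n/R^2)$ |

**Table 2.** Our lower bounds, against oblivious adversaries.

| Server memory between days | Communication |
|---|---|
| None | $\tilde\Omega(n\Gamma)$ |
| Unlimited | $\tilde\Omega(ns^{1/\lceil kR\rceil})$ |

As $k$ passes $1/R,2/R,3/R,\dots$, the exponent of $s$ falls from $1$ to $1/2,1/3,1/4,\dots$. The scale $1/R$ is much smaller than the $\log(s)/R^2$ samples ordinarily used to approximate a mixture on all servers.

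Our techniques also apply when only one expert is chosen per day. If each server's cost is averaged over windows of $O(\log(s)/R)$ days, private channels achieve the broadcast bound $\tilde O(n/R^2+Ts)$ (Theorem 5.3).

## 2 Related Work

**Distributed learning with expert advice.** Kanade et al. (2012) study the case in which one server holds all of a day's costs. Jia et al. (2024) allow general aggregation and also prove an $\Omega(n/R^2)$ lower bound under a restriction on server memory. Woodruff and Zhou (2026) treat $\ell_p$ aggregation over private channels. For local costs in $[0,1]$, they obtain regret $O(Rs^{1/p}\sqrt{\log n})$ with $\tilde O((n+s)R^{-2}\max\{s^{1-2/p},1\})$ bits. The last factor tends to $s$ as $p$ grows. These works all select one expert per day.

**Using several experts.** Althöfer (1994) and Lipton and Young (1994) sparsify mixtures by sampling. Even-Dar et al. (2009) study online learning with global costs such as the makespan. In Bhaskara et al. (2023), an oracle identifies the better of two sampled experts, and the resulting gain offsets the instability of the learner. We use a similar cancellation, but our gain comes from convexity and pays for a cheaper estimator.

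**Algorithmic tools.** We subsample days as in Cesa-Bianchi et al. (2005), use a one-sided exponential bound as in Neu (2015), and form multilevel estimators as in Giles (2008). Our covering procedure is a robust version of the fact that an intersecting family has a popular element; see Naor and Wool (1998). Our potential modifies the exponential potential for load balancing (Aspnes et al., 1997). Charging committee members in sequence is related to the method of Streeter and Golovin (2008).

**Information complexity.** We plant one good expert, as in Shamir (2014) and Srinivas et al. (2022). The use of noisy decoys, and the accounting of information in both directions on each channel, come from Braverman et al. (2013). We also use the cut-and-paste identity of Bar-Yossef et al. (2004), the conditioning of Barak et al. (2010), and an inequality of Jayram (2009), applied as in Braverman et al. (2016).

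## 3 Preliminaries and Notation

Let $n,s\ge2$ and $0<R\le1/4$, and put $L=\lceil\log_2s\rceil$. We assume $T\ge C_0\log^4(nsT)/R^2$ for a large constant $C_0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nsT)$.

Fix a constant $\gamma\in(0,1/2]$. Call $(k,R)$ *separated* if $kR\ge L+1$, or if $kR$ is at distance at least $\gamma$ from every positive integer. Constants may depend on $\gamma$ and on the exponent in the failure probability $1/\mathrm{poly}(T)$.

### 3.1 Distributed Experts with Committees

On day $t$, server $j$ holds a cost $x^t_{ij}\in[0,1]$ for each expert $i$. Write $x_i^t=(x^t_{ij})_{j\in[s]}$, and let $\|\cdot\|$ be the maximum norm. A *$k$-committee* is a probability vector on $[n]$ with at most $k$ nonzero entries. The coordinator chooses a committee $w^t$ before communicating on day $t$. Its regret is

$$\frac1T\left(\sum_t\Big\|\sum_iw_i^tx_i^t\Big\|-\min_i\sum_t\|x_i^t\|\right).$$

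The benchmark is that of Jia et al. for every $k$, and $k=1$ is exactly their problem.

**Message-passing model.** The coordinator repeatedly sends a nonempty message to a server and receives a nonempty reply. A server knows the date and sees only its own channel. Public and private coins are allowed, and we count the total number of bits in the worst case. A server is *memoryless* if it retains nothing from one day to the next. Adversaries are defined in Appendix A.1.

## 4 Proposed Algorithms

### 4.1 Overview

The difficulty is a *spike*: a cost that is high on only a few servers. A committee dilutes a lone spike to $1/k$, so a loss exceeding $R$ requires about $m=\lceil kR\rceil$ spikes on one server. Random spikes of density $\delta$ collide in this way when $s\delta^m\gtrsim1$. At that density, $s^{1/m}$ probes suffice to find them.

If $kR<1$, a lone spike already matters. However, when spikes have frequency $q$, the committee saves about $kq^2$ by sometimes holding two and paying for only one. Only $q\lesssim\sqrt{R/k}$ is dangerous, and such a frequency can be estimated from $q/R^2$ samples.

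Both protocols run the following committee version of the exponential weights algorithm (EWA). They differ in their estimators. Let $\xi=1/\mathrm{poly}(T)$.

**Algorithm 1: CEWA$(\eta,\epsilon)$.** Set $W_i=1$ for all $i$, and let $T_0=8\ln(n/\xi)/(\eta\epsilon)$. On each day:

1. Draw $k$ experts independently from $p\propto W$ and play their average.
2. With probability $T_0/T$, call the estimator to obtain numbers $\hat l_i\ge0$, and set $W_i\leftarrow W_i/(1+\eta\hat l_i)$ for all $i$. Never make more than $2T_0$ calls.

The estimators only *read* entries $x_{ij}$ of the current day, so the servers are memoryless. Servers round their costs down to multiples of $1/T$, which makes a read cost $\tilde O(1)$ bits. To *download* an expert is to read all $s$ of its entries.

### 4.2 CEWA-Small

Assume $kR\le1$. For $\alpha>0$, let

$$A_\alpha(x)=\{j:x_j>\|x\|-\alpha\}.$$

We say that $x$ *misses* a set $H$ of servers if $A_\alpha(x)\cap H=\emptyset$. The next procedure looks for a small set that few experts miss.

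**Algorithm 2: Cover$(m,\alpha)$.** Start with $H=\emptyset$, repeat the following $\lceil8m\ln(1/R)\rceil$ times, and return $H$.

1. Download $\lceil\sqrt{k/R}\rceil$ independent experts drawn from $p$. If fewer than $m-1$ miss $H$, go to the next repetition.
2. Let $A_1,\dots,A_{m-1}$ be the sets $A_\alpha$ of the first $m-1$ experts that miss $H$. Put $I_0=[s]$ and $I_a=A_1\cap\dots\cap A_a$.
3. From each nonempty $I_a$ with $0\le a<m$, add $\lceil s^{1/m}\rceil$ independent uniform elements to $H$.

Let $K=\min\{k,L\}$ and $\mathcal A=\{2^{-a}:1\le a\le\lceil\log_2(1/R)\rceil\}$. For $2\le m\le K$, define

$$\pi_m=\frac mk(kR)^{1/m},\qquad\text{so that}\qquad R\le m\sqrt{R/k}\le\pi_m\le1.$$

**Algorithm 3: the estimator of CEWA-Small**, used with $\eta=R/(16K^2)$ and $\epsilon=R/2$.

1. Run Cover$(m,\alpha)$ for all $2\le m\le K$ and $\alpha\in\mathcal A$. For $m\ge2$, let $H_m$ be the union of the outputs whose first argument is at least $m$. Let $H_1=[s]$.
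2. Write $z_{i,m}=\max_{j\in H_m}x_{ij}$, with $\max\emptyset=0$. Read $z_{i,K}$ for every $i$.
3. For $2\le m\le K$, draw a uniform set $B_m$ of $\lceil\pi_mn\rceil$ experts and read their entries on $H_{m-1}$.
4. Return
$$\hat l_i=z_{i,K}+\sum_{m=2}^K\frac{n}{|B_m|}\mathbf 1\{i\in B_m\}(z_{i,m-1}-z_{i,m}).$$

**Theorem 4.1.** *CEWA-Small communicates $\tilde O(n\Gamma+s\sqrt k/R^{5/2})$ bits.*

*Proof.* There are $\tilde O(R^{-2})$ calls. In each, step 1 costs $\tilde O(s\sqrt{k/R})$ and gives $|H_m|=\tilde O(s^{1/m})$. Step 2 costs $\tilde O(ns^{1/k})$, since $s^{1/L}\le2$. For step 3, the inequalities $kR\le1$ and $m\le2(m-1)$ give

$$\pi_ms^{1/(m-1)}\le\frac mk\big(s\sqrt{kR}\big)^{1/(m-1)}\le1+ms\sqrt{R/k}.$$

Thus step 3 costs $\tilde O(n+s+ns\sqrt{R/k})$. ∎

### 4.3 CEWA-Large

Assume that $kR>1$ and $(k,R)$ is separated. If $kR\ge L+1$, set $r=L$ and reduce $k$ to $\lceil(L+1)/R\rceil$. Otherwise set $r=\lceil kR\rceil-1$. In both cases $kR\ge r+\gamma$ and $k=O(L/R)$. Define

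$$\theta=\frac\gamma4,\qquad D=s^{1/(r+1)},\qquad d=1+\Big\lceil\frac{4eD}{\theta}\Big\rceil,\qquad\tau=\frac{\theta}{4(1+\ln s)}.$$

We weight the servers by a potential shaped like a staircase:

$$\psi(v)=e^vD^{\sigma(v)},\qquad\sigma(v)=\lfloor v\rfloor+\min\Big\{1,\frac{v-\lfloor v\rfloor}{\theta}\Big\}.$$

A unit step multiplies $\psi$ by only $eD$, yet $\psi(0)=1$ and $\psi(r+\theta)>s$.

For a distribution $\nu$ on servers and independent $J_1,J_2,\ldots\sim\nu$, put

$$\mu_c(\nu,x)=\mathbb E\max_{a\le c}x_{J_a},\qquad g(\nu,x)=(1-\tau)\mu_d(\nu,x)+\tau\mu_1(\nu,x).$$

A sequence $y_1,y_2,\ldots\in[0,1]^s$ determines distributions $\nu_1,\nu_2,\dots$ by

$$v_{1,j}=0,\qquad\nu_a(j)\propto\psi(v_{a,j}),\qquad v_{a+1,j}=v_{a,j}+y_{a,j}-g(\nu_a,y_a).\tag{1}$$

**Algorithm 4: the estimator of CEWA-Large**, used with $\eta=\tau/(2k)$ and $\epsilon=\gamma/(2k)$.

1. Draw $a$ uniformly from $[k]$. Download $a-1$ independent experts drawn from $p$, and apply (1) to their vectors to obtain $\nu=\nu_a$.
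2. Draw $J_1,\dots,J_d$ independently from $\nu$. Read all $n$ entries on server $J_1$.
3. Draw a uniform set $B$ of $\lceil n/k\rceil$ experts and read their entries on $J_2,\dots,J_d$.
4. Return
$$\hat l_i=x_{i,J_1}+\frac n{|B|}\mathbf 1\{i\in B\}\Big(\max_{c\le d}x_{i,J_c}-x_{i,J_1}\Big).$$

**Theorem 4.2.** *CEWA-Large communicates $\tilde O(n\Gamma+s/R^3)$ bits.*

*Proof.* There are $\tilde O(k^2)$ calls, each making $O(ks+n+nD/k)$ reads. We have $k=\tilde O(1/R)$, and either $D=s^{1/\lceil kR\rceil}$ or $D\le2$. ∎

## 5 Formal Guarantees

The proofs for this section appear in Appendix B.

### 5.1 Upper Bound

**Theorem 5.1.** *If $kR\le1$, CEWA-Small has regret at most $R$ with probability $1-1/\mathrm{poly}(T)$ against a strong adaptive adversary.*

**Theorem 5.2.** *If $kR>1$ and $(k,R)$ is separated, CEWA-Large has regret at most $R$ with probability $1-1/\mathrm{poly}(T)$ against a strong adaptive adversary.*

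The committee members may also serve on different days.

**Theorem 5.3.** *Let $k=\lceil(L+1)/R\rceil$ divide $T$, and split the days into consecutive windows of length $k$. There is a protocol that chooses one expert $i_t$ per day, communicates $\tilde O(n/R^2+Ts)$ bits, and guarantees*

$$\sum_{\text{windows }I}\Big\|\sum_{t\in I}x^t_{i_t}\Big\|\le\min_i\sum_t\|x_i^t\|+RT$$

*with probability $1-1/\mathrm{poly}(T)$ against a strong adaptive adversary.*

### 5.2 Lower Bound

Let $(k,R)$ be separated and $n\ge C_0\log^2s$. Consider any protocol that plays $k$-committees, communicates at most $C$ bits, and has regret at most $R$ with probability at least $2/3$ on every fixed cost sequence. Its messages and committee weights may be arbitrary.

**Theorem 5.4.** *If the servers are memoryless, then $C=\tilde\Omega(n\Gamma)$.*

**Theorem 5.5.** *Let $m=\lceil kR\rceil$ and suppose $s^{1/m}\ge2\ln(100nT)$. Then $C=\tilde\Omega(ns^{1/m})$, even with unlimited server memory.*

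As in Jia et al., a server with $M$ bits of memory can leave its state with the coordinator overnight. For such servers, Theorem 5.4 gives $C+sT(M+1)=\tilde\Omega(n\Gamma)$.

Theorem 5.4 matches our protocols whenever $n\ge s/R$. For $kR\le1$, the condition $n\ge k/R$ suffices. We do not determine the optimal additive term for smaller $n$, or the optimal dependence on $R$ under unlimited memory.

## Appendix A: Preliminaries

### A.1 Strong Adaptive Adversaries

A *strong adaptive adversary* sees the whole past and the distribution of today's committee, and then fixes today's costs. The committee and the day's communication use fresh coins afterwards. An *oblivious adversary* fixes all costs in advance.

### A.2 Exponential Weights Algorithm

For one day's costs, let $F(p)$ be the expected cost of the average of $k$ independent draws from $p$. Call an estimator *$(\eta,\beta)$-valid* if, for all costs and all $p$,

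$$\mathbb E\hat l_i\le\|x_i\|\ \text{ for every }i,\qquad\sum_ip_i\,\mathbb E[\hat l_i-\eta\hat l_i^2]\ge F(p)-\beta.$$

**Lemma A.1.** *Suppose $\eta\le\epsilon\le1$, $T_0\le T$, and the estimator is $(\eta,\beta)$-valid. Then CEWA has regret at most $\beta+\epsilon$ with probability at least $1-4\xi$ against a strong adaptive adversary.*

*Proof.* By a Chernoff bound, the cap on calls has an effect with probability at most $\xi$, so we analyze the algorithm without it. Put $\phi=T_0/T$, and let $F_t$ be the value of $F(p)$ on day $t$.

Condition on the past and on today's costs. The expected factor by which $1/W_i$ grows is at most $\exp(\eta\phi\|x_i^t\|)$. Since $(1+y)^{-1}\le1-y+y^2$ for $y\ge0$, the expected factor by which $\sum_iW_i$ changes is at most $\exp(-\eta\phi(F_t-\beta))$.

Apply Markov's inequality to the resulting $n+1$ supermartingales. With probability at least $1-2\xi$, the final weights satisfy, for every $i$,

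$$\frac\xi n\,e^{-\eta\phi\sum_t\|x_i^t\|}\le W_i\le\sum_{i'}W_{i'}\le\frac n\xi\,e^{-\eta\phi\sum_t(F_t-\beta)}.$$

Hence $\sum_tF_t\le\min_i\sum_t\|x_i^t\|+(\beta+\epsilon/4)T$. By the Azuma–Hoeffding inequality, with probability $1-\xi$ the realized cost exceeds $\sum_tF_t$ by at most $\sqrt{T\ln(1/\xi)/2}\le\epsilon T/4$. Rounding adds at most $1/T\le\epsilon/4$ to the regret. ∎

Both protocols have $\eta\le\epsilon$, and our assumption on $T$ gives $T_0\le T$.

### A.3 Standard Inequalities

A binomial distribution with an integer mean has that mean as its median (Kaas and Buhrman, 1980). Thus

$$\Pr[\mathrm{Bin}(N,m/N)\ge m]\ge1/2\qquad(1\le m\le N).\tag{2}$$

Entropy $\mathbb H$, mutual information and KL divergence use natural logarithms. Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $h$ is a metric and $h^2$ is jointly convex. We use $\mathrm{TV}\le h$, $h^2\le\mathrm{KL}\le\chi^2$, and Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$.

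## Appendix B: Proofs

### B.1 Theorem 5.1

Fix a day, and let $x$ be the cost vector of an expert drawn from $p$. The committee's gain from averaging is

$$G=\mathbb E\|x\|-F(p)\ge0.$$

Fix $2\le m\le K$ and $\alpha\in\mathcal A$. Let $u(H)$ be the probability that $x$ misses $H$, and put $u^*=\pi_m(1+4G/(\alpha R))$.

**Lemma B.1.** *Suppose $u(H)>u^*$. Draw $m$ independent copies of $x$ conditioned on missing $H$. Their sets $A_\alpha$ have a common element with probability at least $1/2$.*

*Proof.* Suppose not, and write $u=u(H)$. For independent copies $y_1,\dots,y_k$ of $x$,

$$kG=\mathbb E\Big[\sum_a\|y_a\|-\Big\|\sum_ay_a\Big\|\Big].$$

The number $N$ of copies that miss $H$ is $\mathrm{Bin}(k,u)$. Arrange these copies, in index order, into $\lfloor N/m\rfloor$ groups of size $m$.

If a group's sets have no common element, the norm of its sum is at least $\alpha$ below the sum of its norms. Given which copies miss $H$, this happens for each group with probability at least $1/2$. The triangle inequality therefore gives $kG\ge\frac\alpha2\mathbb E\lfloor N/m\rfloor$.

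Represent $N$ as the number of $k$ independent uniform points of $[0,1]$ that fall in $[0,u]$. By (2), an interval of length $m/k$ receives at least $m$ points with probability at least $1/2$. Given this, the first $m$ of them in index order fall in a prescribed subinterval of length $\pi_m$ with probability $(\pi_mk/m)^m=kR$.

Since $[0,u]$ contains $\lfloor u/\pi_m\rfloor$ disjoint intervals of length $\pi_m$,

$$\mathbb E\lfloor N/m\rfloor\ge\lfloor u/\pi_m\rfloor\,kR/2.$$

Thus $\lfloor u/\pi_m\rfloor\le4G/(\alpha R)$, which contradicts $u>u^*$. ∎

**Lemma B.2.** *The output $H$ of Cover$(m,\alpha)$ satisfies $\mathbb E\,u(H)\le\pi_m(2+4G/(\alpha R))$.*

*Proof.* Consider a repetition that starts with $u>u^*$. Since $u\ge m\sqrt{R/k}$, inequality (2) shows that it reaches step 2 with probability at least $1/2$. Given this, $A_1,\dots,A_{m-1}$ are independent draws from the conditional law in Lemma B.1.

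Introduce one more draw $A_m$, and put $I_m=I_{m-1}\cap A_m$. With probability at least $1/2$, the set $I_m$ is nonempty, and then $\prod_{a=1}^m|I_a|/|I_{a-1}|\ge1/s$. Hence some fixed $a\in[m]$ satisfies

$$\Pr\big[\,|A_a\cap I_{a-1}|\ge s^{-1/m}|I_{a-1}|>0\,\big]\ge\frac1{2m}.$$

As $A_a$ is independent of $I_{a-1}$, the same holds with a fresh draw $A$ in place of $A_a$. On that event, step 3 hits $A$ with probability at least $1-1/e>1/2$. The repetition therefore multiplies $u$ by at most $1-1/(8m)$ in expectation.

Since $u$ never increases, every repetition shrinks $\mathbb E[u\,\mathbf 1\{u>u^*\}]$ by this factor. Its final value is at most $R\le\pi_m$. ∎

*Proof of Theorem 5.1.* The sets $H_m$ are nested, so $\hat l_i\ge0$. By telescoping, $\mathbb E\hat l_i=\|x_i\|$.

Let $\rho_m=\|x\|-\max_{j\in H_m}x_j$. If $\rho_m\ge\alpha$, then $x$ misses the output of Cover$(m,\alpha)$. Also,

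$$\rho_m^2\le R^2+\sum_{\alpha\in\mathcal A}4\alpha^2\,\mathbf 1\{\rho_m\ge\alpha\}.$$

Using Lemma B.2 with $\sum\alpha\le1$ and $\sum\alpha^2\le1/3$, we get $\mathbb E\rho_m^2\le\pi_m(4+16G/R)$.

For $x=x_i$ we have $0\le z_{i,m-1}-z_{i,m}\le\rho_m$. Cauchy–Schwarz over the $K$ terms of the estimator gives

$$\sum_ip_i\,\mathbb E\hat l_i^2\le K\Big(1+\sum_{m=2}^K\frac{\mathbb E\rho_m^2}{\pi_m}\Big)\le K^2\Big(4+\frac{16G}R\Big).$$

After multiplication by $\eta$, the right side equals $R/4+G$. The estimator is thus $(\eta,R/4)$-valid, and Lemma A.1 applies. ∎

### B.2 Theorem 5.2

**Lemma B.3.** *For all $y_1,\dots,y_k\in[0,1]^s$, the recursion (1) satisfies*

$$\Big\|\sum_{a=1}^ky_a\Big\|\le r+\theta+\sum_{a=1}^kg(\nu_a,y_a).$$

*Proof.* The function $\sigma$ is nondecreasing and $(1/\theta)$-Lipschitz, and $\sigma(v+1)=\sigma(v)+1$. Consequently, for $b\in[0,1]$,

$$\frac{\psi(v+b)}{\psi(v)}\le(eD)^{\min\{1,b/\theta\}}\le1+\frac{eD}\theta b,\qquad\frac{\psi(v-b)}{\psi(v)}\le e^{-b}\le1-\frac b2.\tag{3}$$

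Moreover, $\ln\psi$ has Lipschitz constant at most $1+(\ln D)/\theta\le1/(4\tau)$.

We show that $\sum_j\psi(v_{a,j})$ never increases. Fix $a$ and drop it from the notation. Write $\mu_c=\mu_c(\nu,y)$ and $\Delta=\mu_d-\mu_1\ge0$, and let $J\sim\nu$ be independent of $J_1,J_2,\dots$. The increments

$$\mu_{c+1}-\mu_c=\mathbb E\Big(y_J-\max_{b\le c}y_{J_b}\Big)_+$$

are nonincreasing in $c$. Jensen's inequality gives

$$\mathbb E(y_J-\mu_d)_+\le\mu_{d+1}-\mu_d\le\frac\Delta{d-1},\qquad\mathbb E(\mu_d-y_J)_+\ge\Delta.$$

Combining these bounds with (3),

$$\frac{\sum_j\psi(v_j+y_j-\mu_d)}{\sum_j\psi(v_j)}\le1+\frac{eD}\theta\cdot\frac\Delta{d-1}-\frac\Delta2\le1-\frac\Delta4.$$

Replacing $\mu_d$ by $g=\mu_d-\tau\Delta$ multiplies the left side by at most $e^{\Delta/4}$, so it remains at most $1$.

It follows that $\psi(v_{k+1,j})\le s<\psi(r+\theta)$ for every $j$. Since $\psi$ is increasing, $v_{k+1,j}<r+\theta$, which is the claim. ∎

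*Proof of Theorem 5.2.* Given $\nu$, the estimator has mean $\mu_d(\nu,x_i)\le\|x_i\|$. Since $n/|B|\le k$ and the sampled difference lies in $[0,1]$,

$$\mathbb E[\hat l_i^2\mid\nu]\le2+2k\big(\mu_d(\nu,x_i)-\mu_1(\nu,x_i)\big).$$

As $2k\eta=\tau\le\theta$, we obtain

$$\mathbb E[\hat l_i-\eta\hat l_i^2\mid\nu]\ge g(\nu,x_i)-\theta/k.\tag{4}$$

Apply Lemma B.3 to the vectors of $k$ independent draws from $p$. Each $y_a$ is independent of $\nu_a$, and the estimator's $\nu$ is distributed as $\nu_a$ for uniform $a$. Hence

$$F(p)\le\frac{r+\theta}k+\sum_ip_i\,\mathbb E\,g(\nu,x_i).$$

The estimator is therefore $(\eta,(r+2\theta)/k)$-valid. Lemma A.1 bounds the regret by $(r+\gamma)/k\le R$. ∎

### B.3 Theorem 5.3

*Proof.* Use the parameters of CEWA-Large, with $r=L$ and hence $d=O(1)$. Each day, play one expert $i_t\sim p$ and download it. Run (1) on the played vectors, restarting in each window. Let $\nu^t$ be the distribution in force at the start of day $t$, and replace step 1 of Algorithm 4 by $\nu=\nu^t$. The communication is $\tilde O(Ts+nk^2)$.

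Charge day $t$ the amount $g(\nu^t,x^t_{i_t})$. The proof of Lemma A.1 applies to any daily charge in $[0,1]$, with $F_t$ its conditional mean. By (4), it applies here with $\beta=\theta/k$. By Lemma B.3, the cost of a window exceeds its charges by at most $r+\theta$. The average excess over the best expert is thus at most $(r+2\theta)/k+\epsilon\le R$. ∎

### B.4 Lower Bound Proof

Let $Y$ be uniform on $\{0,1\}^n$, and call expert $i$ a *decoy* if $Y_i=1$. Given $Y$, a density $\delta\in(0,1]$ and a *spike vector* $z\in\{0,1\}^n$, draw a cost matrix with independent entries

$$X_{ij}\sim\begin{cases}\mathrm{Bernoulli}(1/2),&Y_i=1,\\ \mathrm{Bernoulli}(\delta z_i),&Y_i=0.\end{cases}\tag{5}$$

We first show that detecting spikes costs $\Omega(1/\delta)$ in transcript entropy per expert, even when many experts are tested together.

**Lemma B.4.** *Let $U$ be a finite random variable jointly distributed with $Y$. Given $(Y,U)$, draw $X$ by (5). Run a deterministic protocol in which the coordinator starts with $(Y,U)$ and server $j$ starts with column $j$ of $X$. Let $\Pi_j$ be the transcript on channel $j$, and let $\mathcal L(z)$ be the law of the whole transcript given $(Y,U)$. Then, for every $z$,*

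$$\sum_i\mathbb E_{Y,U}\,h^2\big(\mathcal L(z),\mathcal L(z\oplus e_i)\big)\le160\,\delta\sum_j\mathbb H(\Pi_j),$$

*where the entropies are computed under $z$.*

*Proof.* **Step 1: reduction to one channel.** Fix $i$ and $(Y,U)$. If $Y_i=1$ the distance is zero, so assume $Y_i=0$. For $S\subseteq[s]$, let $P_S$ be the transcript law when the servers in $S$ use $z\oplus e_i$ and the others use $z$.

For a transcript consistent with the coordinator's strategy, its probability is a product of one factor per server. The $j$th factor depends only on channel $j$ and on whether $j\in S$. For disjoint $S,S'$, we thus have $P_SP_{S'}=P_\emptyset P_{S\cup S'}$ pointwise. Writing $f(S)=h^2(P_\emptyset,P_S)$, this gives $h^2(P_S,P_{S'})=f(S\cup S')$.

We recall Jayram's argument. Take disjoint sets $S_1,\dots,S_N$ with $N$ even, and put $v_a=\sqrt{P_{S_a}}-\sqrt{P_\emptyset}$. Then

$$\sum_{a<b}f(S_a\cup S_b)=\sum_{a<b}\|v_a-v_b\|_2^2\le N\sum_af(S_a).$$

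By averaging over perfect matchings, we can merge the sets in pairs while multiplying $\sum f$ by at most $N/(N-1)$. Start from the singletons, padded with empty sets to a power of two, and iterate. Since $\prod_{a\ge1}(1-2^{-a})^{-1}<4$, we get $f([s])\le4\sum_jf(\{j\})$.

Let $N^{ij}_b$ be the transcript law under $z$ when $X_{ij}$ is overwritten by $b$. In some order, $P_\emptyset$ and $P_{\{j\}}$ equal $N_0^{ij}$ and $(1-\delta)N_0^{ij}+\delta N_1^{ij}$. By convexity,

$$h^2\big(\mathcal L(z),\mathcal L(z\oplus e_i)\big)\le4\delta\sum_jh^2(N_0^{ij},N_1^{ij}).\tag{6}$$

The laws $N_0^{ij}$ and $N_1^{ij}$ differ only in their $j$th factor. Their distance therefore equals the distance between their marginals on $\Pi_j$.

**Step 2: analysis of one channel.** Fix $j$, and now write $X=(X_1,\dots,X_n)$ for column $j$. The pairs $(X_i,Y_i)$ are independent over $i$, and $X$ is independent of $U$ given $Y$. We can write

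$$\Pr[\Pi_j=\omega\mid X,Y,U]=A_\omega(X)\,B_\omega(Y,U).$$

Here $A_\omega$ indicates that server $j$ replies as in $\omega$. The factor $B_\omega$ is the probability, over the other columns, that the coordinator behaves as in $\omega$ given these replies.

Fix $i$ and condition on $\Xi_i=(X_{<i},Y_{>i})$. For bits $b,c$, define

$$A^b_\omega=\mathbb E[A_\omega(X_{<i},b,X_{>i})\mid\Xi_i],\qquad B^c_\omega=\mathbb E[B_\omega(Y,U)\mid\Xi_i,Y_i=c].$$

Given $\Xi_i$, the variables $X_{>i}$ are independent of $(X_i,Y_{\le i},U)$. Thus $P_{bc}(\omega)=A^b_\omega B^c_\omega$ is the law of $\Pi_j$ given $\Xi_i$ and $Y_i=c$, with $X_i$ set to $b$. In particular, $h(P_{00},P_{11})=h(P_{01},P_{10})$.

Revealing $X_{<i}$ in addition to $(Y,U)$ can only increase the expected squared distance between $N_0^{ij}$ and $N_1^{ij}$. After this conditioning, the squared distance is

$$\sum_\omega\Big(\sqrt{A^0_\omega}-\sqrt{A^1_\omega}\Big)^2B_\omega(Y,U).$$

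This expression is linear in $B_\omega$. Averaging over $(Y_{<i},U)$ gives

$$\mathbb E\big[h^2(N_0^{ij},N_1^{ij})\mid Y_i=0\big]\le\mathbb E\,h^2(P_{00},P_{10}).\tag{7}$$

Choose $b$ with $\Pr[X_i=b,Y_i=0]\ge1/4$, and put $\bar b=1-b$. The triangle inequality and the identity above give

$$h(P_{b0},P_{\bar b0})\le h(P_{b0},P_{b1})+h(P_{b0},P_{\bar b1})\le2h(P_{b0},P_{b1})+h(P_{01},P_{11}).$$

The values $(0,1)$ and $(1,1)$ of $(X_i,Y_i)$ each have probability $1/4$. For any three laws, $\mathrm{KL}(P\|M)+\mathrm{KL}(Q\|M)\ge h^2(P,Q)/2$. Writing mutual information as an average divergence from the mixture, we conclude that

$$\begin{aligned}\mathbb E\,h^2(P_{00},P_{10})&\le5\,\mathbb E\big[h^2(P_{b0},P_{b1})+h^2(P_{01},P_{11})\big]\\&\le40\big[I(Y_i;\Pi_j\mid X_i,\Xi_i)+I(X_i;\Pi_j\mid Y_i,\Xi_i)\big].\end{aligned}$$

By independence of the pairs, these two informations are at most $I(Y_i;\Pi_j\mid X,Y_{>i})$ and $I(X_i;\Pi_j\mid Y,X_{<i})$. By the chain rule, each sums over $i$ to at most $\mathbb H(\Pi_j)$. The left side of (7) thus sums to at most $80\,\mathbb H(\Pi_j)$. Combining this with (6) and $\Pr[Y_i=0]=1/2$ proves the lemma. ∎

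**From entropy to bits.** Let $\Pi_j^t$ be the transcript on channel $j$ on day $t$. Marking each bit with its direction makes it a string over four symbols. The weights $(8sT)^{-|\omega|}$ of all such strings sum to at most $1+1/(sT)$. Gibbs' inequality gives

$$\mathbb H(\Pi_j^t)\le\mathbb E|\Pi_j^t|\ln(8sT)+\frac1{sT}.$$

All entropies vanish if $C=0$, so in every case

$$\sum_{t,j}\mathbb H(\Pi_j^t)\le2C\ln(8sT).\tag{8}$$

**From learning to testing.** Both proofs use a null input law $Q$, its conditionings $Q_i=Q(\cdot\mid Y_i=0)$, and laws $P_i$ in which expert $i$ is improved. Fix all coins so that the protocol succeeds with probability at least $2/3$ under $\frac1n\sum_iP_i$. Distances between $P_i$ and $Q_i$ will refer to the joint law of $Y$ and the full transcript.

Let $\bar w_i=\frac1T\sum_tw_i^t$. At most $1/\zeta$ experts can have $\bar w_i\ge\zeta$, and $Q_i\le2Q$. For $\zeta\ge20/n$, the average of $Q_i(\bar w_i\ge\zeta)$ is therefore at most $0.1$. For such $\zeta$,

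$$\frac1n\sum_iP_i(\bar w_i\ge\zeta)\ge0.6\quad\Longrightarrow\quad\frac1n\sum_i\mathrm{TV}(P_i,Q_i)\ge\frac12.\tag{9}$$

**Choice of density.** Put $\Lambda=\ln(100nT)$ and $\delta_m=\Lambda s^{-1/m}$, and suppose $\delta_m\le1/2$. Consider at most $m$ vectors in $\{0,1\}^s$ whose entries are independent with means at least $\delta_m$. The probability that they have no common $1$ is at most

$$(1-\delta_m^m)^s\le e^{-\Lambda^m}\le(100nT)^{-m}.\tag{10}$$

*Proof of Theorem 5.4.* Take $0<q'<q\le1$ with $q'\le1/2$. Under $Q$, draw $Y$ once. On each day, draw fresh independent spike bits $Z_i^t\sim\mathrm{Bernoulli}(q)$ and fresh costs by (5). Obtain $P_i$ from $Q_i$ by lowering expert $i$'s spike probability to $q'$.

Suppose that under $P_i$, given $Y$ and the past, every $k$-committee $w$ satisfies

$$\mathbb E\Big\|\sum_aw_ax_a^t\Big\|\ge c-w_i(q-q'),\qquad\text{where }c\ge q'+R+\epsilon.\tag{11}$$

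Suppose also that $T\ge36/\epsilon^2$ and $n\ge40(q-q')/\epsilon$. We derive a lower bound from these conditions and then choose the parameters.

Expert $i$ has expected daily cost at most $q'$. By the Azuma–Hoeffding inequality, with probability at least $0.98$ the regret is at least $R+\epsilon/2-\bar w_i(q-q')$. Thus (9) applies with $\zeta=\epsilon/(2(q-q'))$. Pinsker's inequality and convexity give

$$\sum_i\mathrm{KL}(Q_i\|P_i)\ge n/2.$$

Let $U$ be the transcript before day $t$. Let $M_b$ be the law of the day-$t$ transcript given $Y$, $U$ and $Z_i^t=b$. Because the servers are memoryless, $M_b$ is the same under $Q_i$ and $P_i$, and day $t$ is a protocol of the kind in Lemma B.4. With $M_q=(1-q)M_0+qM_1$,

$$\mathrm{KL}(M_q\|M_{q'})\le(q-q')^2\sum\frac{(M_1-M_0)^2}{q'(M_0+M_1)}\le\frac{2(q-q')^2}{q'}\,h^2(M_0,M_1).$$

By convexity, $h^2(M_0,M_1)\le\mathbb E_{Z^t}\,h^2(\mathcal L(Z^t),\mathcal L(Z^t\oplus e_i))$. Now use the chain rule over days and $Q_i\le2Q$. Apply Lemma B.4 for each value of $Z^t$, which is independent of $(Y,U)$. This gives

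$$\frac n2\le\sum_i\mathrm{KL}(Q_i\|P_i)\le\frac{640\,\delta(q-q')^2}{q'}\sum_{t,j}\mathbb H(\Pi_j^t\mid Z^t).$$

By (8),

$$C=\tilde\Omega\left(\frac{nq'}{\delta(q-q')^2}\right).\tag{12}$$

First put all costs on one server, so that the coordinator can simulate the others. Take $\delta=1$, $q=1/2$ and $q'=1/2-3R/2\ge1/8$. The cost is linear in $w$, and (11) holds with $c=1/2$ and $\epsilon=R/4$. Hence $C=\tilde\Omega(n/R^2)$.

This covers any term of $\Gamma$ whose factor $s^{1/m}$ has $\delta_m>1/2$, since then $s^{1/m}<2\Lambda$. For the remaining terms, use all $s$ servers and $\delta=\delta_m\le1/2$. In particular, $m\le L$. We claim that the first inequality of (11) holds with

$$c=\frac1k\,\mathbb E\min\{\mathrm{Bin}(k,q),m\}-\frac1T.\tag{13}$$

Call a random vector *generic* if it has independent $\mathrm{Bernoulli}(\delta)$ entries with probability $q$, and is zero otherwise. The experts other than $i$, including the decoys, can be coupled to dominate independent generic vectors. Expert $i$ can be coupled to equal a generic vector except with probability $q-q'$. This exception accounts for the term $w_i(q-q')$.

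For independent generic vectors $y_1,\dots,y_k$, the function $w\mapsto\mathbb E\|\sum_aw_ay_a\|$ is convex and symmetric. Uniform weights therefore minimize it. Applying (10) to the first $m$ vectors that spike, or to all of them if there are fewer, proves (13).

We finish with three choices of parameters.

1. Let $m=k$, $q=1/2$ and $q'=1/2-3R/2$. Then $c=1/2-1/T$, and $\epsilon=R/4$ works. Equation (12) gives $\tilde\Omega(ns^{1/k}/R^2)$.

2. If $kR\le1/16$, let $m=1$, $q=\sqrt{R/k}\ge4R$ and $q'=q-2R\ge q/2$. By inclusion–exclusion, $c\ge q-kq^2/2-1/T=q-R/2-1/T$. Again $\epsilon=R/4$ works, and (12) gives $\tilde\Omega(ns/\sqrt{kR^3})$.

3. If $kR>1/16$, let $m=\lceil kR\rceil$. Then $m-kR\ge\gamma$ and $1/(16R)<k\le L/R$. Put $q'=\gamma/(4k)$, and define $q$ by $(1-q)^{\lfloor k/m\rfloor}=\gamma/(4m)$. Considering $m$ disjoint groups of $\lfloor k/m\rfloor$ trials gives $\mathbb E\min\{\mathrm{Bin}(k,q),m\}\ge m-\gamma/4$. Hence $q>q'$, and $\epsilon=\gamma/(4k)$ works. Since $q\le(2m/k)\ln(4m/\gamma)$, equation (12) gives $\tilde\Omega(ns^{1/m}/R)$.

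In every case $\epsilon=\Omega(R/L)$ and $(q-q')/\epsilon=O(L^2)$, so the conditions on $T$ and $n$ hold. Together these bounds give $C=\tilde\Omega(n\Gamma)$. ∎

*Proof of Theorem 5.5.* Take $\delta=\delta_m\le1/2$, so that $m\le L$ and $m-kR\ge\gamma$. Under $Q$, draw one matrix by (5) with $z=\mathbf 1$ and repeat it every day. Under $P_i$, condition on $Y_i=0$ and use $z=\mathbf 1\oplus e_i$. Expert $i$ then has cost zero.

By (10) and a union bound, with probability at least $0.99$ every set of at most $m$ other experts has a common $1$. A committee $w$ then pays at least the sum of its $m$ largest weights outside $i$, which is at least $(m/k)(1-w_i)$. Regret at most $R$ forces

$$\bar w_i\ge1-kR/m\ge\gamma/m.$$

By (9) and $\mathrm{TV}\le h$, we get $\sum_ih^2(P_i,Q_i)\ge n/4$.

Apply Lemma B.4 once to the entire $T$-day interaction, with $U$ constant and $\Pi_j=(\Pi_j^1,\dots,\Pi_j^T)$. This places no restriction on memory. Together with $\Pr[Y_i=0]=1/2$ and (8), it gives

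$$\frac n4\le\sum_ih^2(P_i,Q_i)\le320\,\delta\sum_j\mathbb H(\Pi_j)\le640\,\delta\,C\ln(8sT).$$

Therefore $C=\tilde\Omega(ns^{1/m})$. ∎
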